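# On the exact achievability of blind source separation with arbitrary, randomly wired nonlinear sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent sources cannot in general be recovered from a nonlinear mixture. Isomura and Toyoizumi showed that approximate recovery becomes possible when many sources drive a wide two-layer Gaussian network. We show that the random wiring alone is enough, and that recovery can be exact. Each sensor may compute an arbitrary smooth function, provided that it receives the sources in random order and with random signs and that the population distinguishes all source values. Our first theorem gives a criterion for exact blind source separation (BSS) from a single input distribution, with no auxiliary variable. For three or more bounded sources with analytic densities, it yields a complete classification: exact BSS is achievable unless the densities are even and either identical or members of one explicit degenerate family. The theorem also covers convolutional mixtures with as many sensors as sources. Our second theorem treats finitely many random sensors. One suitably skewed source makes the squared error inversely proportional to their effective number. Our third theorem treats identical even densities, for which the minimax squared error in the source quantiles is exactly \(1/(24(N_s+1))\) for \(N_s\) sources. The proofs use isometries of the input manifold to turn one distribution into many environments.

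## Introduction

Blind source separation (BSS) asks for the hidden causes of sensory inputs when only the inputs are available. If independent non-Gaussian sources are mixed linearly, independent component analysis (ICA) determines them up to order and scale [1]. If the mixing is nonlinear, infinitely many encoders have independent outputs that remain mixtures of the sources [2,3].

Isomura and Toyoizumi [4] proposed that a large and varied population of sensors removes this difficulty. They studied inputs \(x=Bf(As+a)\), with \(N_s\) sources, \(N_f\) nonlinear bases and Gaussian \(A\). They found that principal component analysis (PCA) followed by ICA has squared error of order \(N_s/N_f+1/N_s\). They also listed five requirements for nonlinear BSS: the model must contain the true inverse, it must exclude spurious inverses, and learning must meet three convergence conditions. Their error vanishes only for infinitely many sources, and their analysis relies on Gaussian projections and on a linear component in \(f\). This leaves two questions. What kind of variety makes BSS possible? Can the error be removed when the sources are few?

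Other guarantees follow two main routes. One observes the sources in several labeled environments [5–7]. The other restricts the form of the mixing, to local isometries or conformal maps [8,9], orthogonal or sparse Jacobians [10–12], piecewise affine maps with Gaussian mixture sources [13,14], or analytic maps with non-smooth source densities [15]. Many sensors are known to give nearly orthogonal Jacobians under isotropic sampling [16], and approximate identifiability up to rotation in a single-index model [17]. Symmetry has been used to define disentanglement [18] and to describe what known dynamics can identify [19].

Here, we leave the form of the sensors free and assume only that the population prefers no ordering or sign of the sources. Relabeling the sources is then an isometry of the input manifold, and an observer can identify these isometries. Applying them to the inputs produces new environments in which the source densities are exchanged. Comparing densities across environments is the idea of time-contrastive learning [5], but here the environments come from one unlabeled distribution.

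In what follows, we determine when these environments identify the sources exactly, show that the answer is stable for finitely many sensors, and compute the optimal error for identically distributed sources. The results address the first two requirements of [4] for arbitrary smooth sensors. They do not provide an efficient learning rule.

## Results

### Generative process with arbitrary sensors

Write \(d=N_s\ge2\). The sources \(s\in S=[-1,1]^d\) have density \(p(s)=\prod_i p_i(s_i)\), where each \(\ell_i=\log p_i\) is real-analytic near \([-1,1]\). The inputs are
\[
x=F(s),
\]
where \(F\) is a smooth embedding of \(S\) into a Euclidean or Hilbert space. We call \(M=F(S)\) the input manifold and \(\gamma_F=DF^\top DF\) its metric.

Let \(\mathcal W\) be a group of signed permutation matrices, and let \(\mathcal W_{\rm full}\) be the group of all of them. We say that \(F\) is *symmetric* if
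\[
w^\top\gamma_F(ws)\,w=\gamma_F(s)\qquad(w\in\mathcal W,\ s\in S).\tag{1}
\]

The main example is a randomly wired population. Draw a smooth function \(g\) from any distribution, draw \(w\) uniformly and independently from \(\mathcal W\), and form the sensor
\[
f(s)=g(ws).\tag{2}
\]
The function \(g\) may be a network of any depth, and it may depend on few or all of its arguments. The infinite population maps \(s\) to the random variable \(f(s)\in L^2\). Its metric \(\mathrm E[\nabla f\,\nabla f^\top]\) satisfies (1). The Gaussian bases of [4] have the form (2) with \(\mathcal W=\mathcal W_{\rm full}\).

Condition (1) does not restrict the Jacobian at a typical point. Indeed, it is preserved when \(F\) is composed with any diffeomorphism of \(S\) that commutes with \(\mathcal W\).

A *candidate* is a smooth embedding \(G\) of \(S\) onto \(M\), together with a smooth positive product density \(q\), that reproduces the input distribution. Its encoder outputs
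\[
u=G^{-1}(x)=\Phi(s),\qquad \Phi=G^{-1}\circ F .
\]
A diffeomorphism of the cube permutes the faces as some signed permutation does. We therefore renumber the outputs and change their signs so that \(\Phi\) maps every face onto itself. A candidate is a *solution* if \(G\) is then symmetric.

For \(\mathcal W_{\rm full}\), this relabeling does not affect symmetry. For a smaller group, the convention amounts to knowing how \(\mathcal W\) moves the faces of \(M\). This is automatic if \(M\) has no further isometries, or if \(\mathcal W\) acts by known shifts of the sensor array.

We say that *exact BSS is achievable* if every solution is componentwise, that is, \(u_i=h_i(s_i)\) with each \(h_i\) invertible.

### Wiring symmetry turns one distribution into many

First, let us see why symmetry helps. By (1), each \(w\) acts on \(M\) as an isometry \(\hat w=F\circ w\circ F^{-1}\). An isometry of \(M\) is determined by how it moves the faces (Lemma 1 in Methods), so \(\hat w\) can be found without knowing \(F\).

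Let \(\rho=p/\sqrt{\det\gamma_F}\) be the input density relative to the volume of \(M\). The unknown determinant cancels in the *contrast*
\[
\Psi_w(s)\equiv\log p(ws)-\log p(s)=\log\rho(\hat wx)-\log\rho(x).\tag{3}
\]
The contrasts are therefore observable. For example, flipping the first source gives \(\ell_1(-s_1)-\ell_1(s_1)\), a function of that source alone.

The vector of all contrasts is additive:
\[
\Psi(s)=(\Psi_w(s))_{w\in\mathcal W}=\sum_i c_i(s_i).
\]
Let \(r\) be the maximal rank of \(D\Psi\). Let \(U\) be the set of interior points at which the rank is \(r\) and which no \(w\ne I\) fixes. By analyticity, \(U\) is open and has full measure.

A *leaf* is a connected component of a level set of \(\Psi|_U\), and a *loop* is a leaf that is a closed curve. Two sources \(i\ne j\) are *tied* if \(c_i'(a)\) and \(c_j'(b)\) are linearly dependent for all \(a,b\). These notions depend only on \(p\) and \(\mathcal W\).

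### Exact separation theorem

**Theorem 1 (exact separation).** *Let \(F\) be any symmetric embedding.*

*(a) If \(r=d\), exact BSS is achievable.*

*(b) If \(r=d-1\), there is no loop, and no two sources are tied, exact BSS is achievable.*

*(c) If \(r\le d-2\), or if \(r=d-1\) and there is a loop, exact BSS is not achievable. There are then spurious solutions with \(q=p\).*

See the Methods section for all proofs. For fully random wiring, the theorem decides every case with at least three sources.

**Corollary 1 (random wiring).** *Let \(\mathcal W=\mathcal W_{\rm full}\) and \(d\ge3\). Exact BSS fails if and only if all the \(p_i\) are even and one of the following holds:*

*(i) the \(p_i\) are identical;*

*(ii) all differences \(\ell_i-\ell_j\) are affine functions of one nonconstant difference \(T=\ell_a-\ell_b\), and \(T\) has both a local maximum and a local minimum in \((0,1)\).*

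Thus, a single asymmetric source suffices to separate all the sources. So does any family of centered truncated Gaussians whose widths are not all equal. The answer is the same for every sensor population.

Much smaller groups can also suffice, so the theorem applies exactly to finite systems.

**Corollary 2 (convolutional mixtures).** *Let \(d\ge3\), let \(\mathcal W\) consist of the cyclic shifts, and let \(p_i\propto p_0e^{\theta_iT}\) with \(T\) strictly monotone. Suppose that the discrete Fourier transform of \(\theta\) vanishes at no nonzero frequency. Then exact BSS is achievable for every symmetric \(F\), in particular for every shift-equivariant embedding \(F:S\to\mathbb R^d\).*

Boundedness can be replaced by knowledge of the resting input \(F(0)\).

**Corollary 3 (unbounded sources).** *Let \(S=\mathbb R^d\) and \(\mathcal W=\mathcal W_{\rm full}\). Suppose that the \(\ell_i\) are analytic and that the numbers \(\ell_i''(0)\) are distinct. Require solutions to satisfy \(G(0)=F(0)\). Then Theorem 1 and Corollary 1 hold, up to the order of the outputs, with \((0,\infty)\) in place of \((0,1)\).*

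### Finitely many sensors separate a fixed number of sources

We return to the cube and take \(\mathcal W=\mathcal W_{\rm full}\). Let \(f_1,\dots,f_{N_f}\) be independent copies of the sensor (2), and let
\[
x=F(s)=B\,(f_1(s),\dots,f_{N_f}(s))^\top\in\mathbb R^{N_x},
\]
where \(B\) is fixed and normalized by \(\operatorname{tr}B^\top B=1\). The effective number of sensors is \(N_{\rm eff}=\|B^\top B\|_{\rm F}^{-2}\). It is at most \(N_x\), and it equals \(N_f\) when \(B^\top B\) is a multiple of the identity. We make three assumptions:

1. \(\mathrm E\|f\|_{C^k}^4<\infty\) for some integer \(k>d/2+3\).
2. \(\mathrm E|f(s)-f(s')|^2\ge\lambda|s-s'|^2\) for some \(\lambda>0\) and all \(s,s'\).
3. Either \(\mathrm Ef\equiv0\) or \(B^\top B\) is diagonal.

The bases of [4] satisfy the first two assumptions for every smooth nonconstant activation with polynomially bounded derivatives. No linear component is needed.

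A finite population is only approximately symmetric. Define its asymmetry by
\[
\delta(F)=\max_w\big\|w^\top(\gamma_F\circ w)\,w-\gamma_F\big\|_{C^1}.
\]
Call a metric *\(R\)-regular* if its entries and their first two derivatives are bounded by \(R\) and its eigenvalues are at least \(1/R\). We select any candidate with \(R\)-regular metric whose asymmetry is within \(1/N_x\) of the infimum over such candidates. This selection uses only \(R\) and the input distribution.

**Theorem 2 (finitely many sensors).** *Suppose that \(p\) satisfies condition (a) or (b) of Theorem 1, and let \(R\) be sufficiently large. There are a constant \(C\) and a function \(\varepsilon\), with \(\varepsilon(t)\to0\) as \(t\to0\), that depend only on \(d\), \(p\), \(R\) and the law of \(f\) and have the following property. If \(0<\eta<1\) and \(\eta N_{\rm eff}\ge C\), then with probability at least \(1-\eta\), \(F\) is an embedding and every selected encoder satisfies*
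\[
\max_i\sup_s\big|h_i^{-1}(u_i)-s_i\big|\le\varepsilon\big((\eta N_{\rm eff})^{-1/2}\big)
\]
*for some increasing \(h_i\). If \(\Psi\) is an embedding of \(S\), one may take \(\varepsilon(t)=Ct\).*

The last condition holds if one source satisfies \(\ell_a'(v)+\ell_a'(-v)\neq0\) for all \(v\). A truncated Gaussian with nonzero mean is an example. The squared error is then \(O(1/N_{\rm eff})\), with no term of order \(1/N_s\).

### Identical sources leave an error that no encoder can remove

Suppose now that all sources have the same even density, and let \(v_i\in[0,1]\) be the quantile of \(s_i\). For a measurable encoder \(u:M\to\mathbb R^d\), define
\[
\mathcal E(u)=\inf\frac1d\sum_i\mathrm E\big[(h_i(u_{\pi(i)})-v_i)^2\big].
\]
The infimum is over permutations \(\pi\) and monotone functions \(h_i:\mathbb R\to[0,1]\).

**Theorem 3 (optimal error).** *Let \(\mathcal W=\mathcal W_{\rm full}\), and let \(F\) be symmetric.*

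*(a) An encoder determined by the input distribution satisfies \(\mathcal E\le 1/(24(d+1))\).*

*(b) For every encoder and every \(\epsilon>0\), some symmetric process with the same source density and the same input distribution gives \(\mathcal E>1/(24(d+1))-\epsilon\).*

For uniform sources scaled to unit variance, this value corresponds to a squared error of \(1/(2(N_s+1))\). An error of order \(1/N_s\), as found in [4], is therefore unavoidable for such sources once the form of the sensors is left free.

## Discussion

In this study, we identified a form of variety that makes nonlinear BSS achievable: the sensor population should treat the sources alike, while the sources themselves should differ. Neither Gaussian weights nor a particular architecture is needed. The main obstruction is equality of the source densities, rather than Gaussianity as in linear ICA.

Equation (3) also has a learning interpretation. Suppose that a classifier must guess which isometry was applied to an input. Its optimal log-odds are the contrasts \(\Psi_w\). Transformation prediction, a common self-supervised task [20], thus estimates the quantities on which Theorem 1 rests.

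Several questions remain open. As in [4], we assume that the input distribution is known, and we give no sample complexity. The selection in Theorem 2 is a nonconvex problem, and its constants may grow rapidly with \(d\). The sources must share a common range, and the sensors must be smooth. Finally, Theorem 1 does not decide the case of tied sources with \(r=d-1\) and no loop.

## Methods

Let \(o=(-1,\dots,-1)\), and write \(\Phi^*\gamma=D\Phi^\top(\gamma\circ\Phi)D\Phi\). A map is *face-preserving* if it maps every face of \(S\) onto itself. The letter \(C\) denotes constants that depend only on \(d\), \(p\), \(R\) and, where relevant, the law of \(f\).

### Rigidity of isometries

The first lemma is a quantitative form of the classical fact that an isometry is determined by its value and derivative at one point [21].

**Lemma 1.** *For \(n=1,2\), let \(\Phi_n\) be a smooth face-preserving diffeomorphism of \(S\) with \(\Phi_n^*\gamma_n'=\gamma_n\), where all four metrics are \(R\)-regular. Then \(\Phi_n\) and \(\Phi_n^{-1}\) are bounded by \(C\) in \(C^2\), and*
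\[
\|\Phi_1-\Phi_2\|_{C^1}\le C\big(\|\gamma_1-\gamma_2\|_{C^1}+\|\gamma_1'-\gamma_2'\|_{C^1}\big).
\]

*Proof.* The identity \(\Phi^*\gamma'=\gamma\) bounds \(D\Phi\) and its inverse. The transformation law of the Christoffel symbols reads, with summation over repeated indices,
\[
\partial_i\partial_j\Phi^k=\Gamma^l_{ij}\,\partial_l\Phi^k-(\Gamma'^k_{ab}\circ\Phi)\,\partial_i\Phi^a\,\partial_j\Phi^b.\tag{4}
\]
This bounds \(D^2\Phi\), and the same argument applies to \(\Phi^{-1}\).

Because \(\Phi\) preserves the edges through \(o\), we have \(\Phi(o)=o\), and \(D\Phi(o)\) is diagonal with entries \((\gamma_{ii}(o)/\gamma'_{ii}(o))^{1/2}\). Along the segment from \(o\) to any \(s\), equation (4) is an ordinary differential equation for \((\Phi,D\Phi)\). Its right-hand side is Lipschitz on the bounded region concerned. Both the right-hand side and the initial value depend in a Lipschitz manner on \(\gamma,\gamma'\in C^1\). Grönwall's inequality gives the estimate. ∎

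### Maps that preserve the contrasts

We use the following uniform finiteness theorem [22,23]. Let \(Q\) be a compact box, and let \(X\subset Q\) be a finite Boolean combination of sets defined by equations and inequalities in functions analytic near \(Q\). If \(\Psi\) is analytic near \(Q\), then the number of connected components of \(X\cap\Psi^{-1}(y)\) is bounded independently of \(y\).

**Lemma 2.** *Let \(D\) be \([-1,1]^k\) or \(\mathbb R^k\), and let \(\Psi\) be analytic near \(D\). Let \(\Theta\) be a \(C^1\) diffeomorphism of \(D\) with \(\Psi\circ\Theta=\Psi\). Suppose that \(\Theta(s_0)=s_0\) and \(D\Theta(s_0)=I\) at some point \(s_0\). Then \(\Theta\) is the identity in each of the following cases:*

*(i) \(D\Psi\) has rank \(k\) somewhere.*

*(ii) \(D=S\), \(\Psi\) is the contrast map, \(r=d-1\), there is no loop, and \(\Theta\) preserves \(p\) and commutes with \(\mathcal W\).*

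*Proof.* In case (i), let \(U\) denote the set of interior points of rank \(k\), so that the leaves are points. In case (ii), every leaf is an embedded open interval. In both cases, \(U\) has full measure, and \(\Theta\) preserves \(U\) and permutes the leaves.

The set \(Z=\{s:\Theta(s)=s,\ D\Theta(s)=I\}\) is closed and nonempty. It suffices to show that it is open in \(D\).

Fix \(z\in Z\) and a compact box \(Q\) that is a neighborhood of \(z\) in \(D\). Let \(N\) bound the number of components of the level sets of \(\Psi\) in \(U\cap Q\). Choose a neighborhood \(V\) of \(z\) with \(\Theta^j(V)\subset Q\) for \(0\le j\le N\). For \(s\in V\cap U\), two of the points \(s,\Theta s,\dots,\Theta^Ns\) lie in the same leaf. Hence \(\Theta^j\) maps the leaf of \(s\) onto itself for some \(1\le j\le N\).

In case (i), this gives \(\Theta^js=s\). In case (ii), \(\Theta^{2j}\) is an increasing homeomorphism of that leaf. By Poincaré's recurrence theorem, almost every point is recurrent under every power of \(\Theta\). A recurrent point of an increasing homeomorphism of an interval is fixed. In both cases, therefore, \(\Theta^n=\mathrm{id}\) almost everywhere on \(V\), where \(n=2\cdot N!\). By continuity, this holds everywhere on \(V\).

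Following Bochner's averaging argument [24], set \(\bar\Theta=n^{-1}\sum_{j=0}^{n-1}\Theta^j\). Then \(\bar\Theta\circ\Theta=\bar\Theta\) on \(V\), and \(D\bar\Theta(z)=I\). Since \(D\) is convex, \(\bar\Theta\) is injective near \(z\). Hence \(\Theta\) is the identity near \(z\). ∎

### Proof of Theorem 1

**The encoder commutes with the wiring group.** Let \((G,q)\) be a solution. Then \(\Phi^*\gamma_G=\gamma_F\), and both metrics are \(R\)-regular for some \(R\). The map \(\Phi_w=w^{-1}\Phi w\) is face-preserving and pulls \(w^*\gamma_G\) back to \(w^*\gamma_F\). Lemma 1 gives
\[
\|\Phi_w-\Phi\|_{C^1}\le C\,(\delta(F)+\delta(G)).\tag{5}
\]
The right-hand side is zero, so \(\Phi\) commutes with \(\mathcal W\).

For parts (a) and (b), we use from now on only the following property:

(P) \(\Phi\) is a face-preserving \(C^1\) diffeomorphism that commutes with \(\mathcal W\) and carries \(p\) to a continuous positive product density \(q\).

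**The contrasts are preserved.** Let \(\Psi^q\) be the contrast map of \(q\). Evaluating \(p=(q\circ\Phi)|\det D\Phi|\) at \(ws\) and at \(s\) gives
\[
\Psi_w(s)=\log\frac{q(w\Phi_w(s))}{q(\Phi(s))}+\log\frac{|\det D\Phi_w(s)|}{|\det D\Phi(s)|}.\tag{6}
\]
Since \(\Phi_w=\Phi\), we obtain \(\Psi=\Psi^q\circ\Phi\).

On the \(i\)-th edge through \(o\), the map \(\Phi\) acts by an increasing diffeomorphism \(h_i\). Put
\[
H(s)=(h_1(s_1),\dots,h_d(s_d)),\qquad\Theta=H^{-1}\circ\Phi .
\]
The additive maps \(\Psi^q\circ H\) and \(\Psi\) agree on the edges through \(o\). An additive map is the sum of its values on those edges minus \(d-1\) times its value at \(o\). Hence the two maps agree everywhere, and
\[
\Psi\circ\Theta=\Psi,\qquad\Theta(o)=o,\qquad D\Theta(o)=I.\tag{7}
\]
Moreover, \(\Theta\) is face-preserving and carries \(p\) to a product density \(\tilde q\).

**Part (a).** By (7) and Lemma 2(i), \(\Theta=\mathrm{id}\). Thus \(\Phi=H\).

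**Part (b).** No two sources are tied, so the restriction of \(\Psi\) to any two-dimensional face has rank two somewhere. Suppose that \(D\Theta=I\) at a vertex. Lemma 2(i) shows that \(\Theta\) is the identity on every two-dimensional face through that vertex. At a point of an edge through the vertex, every coordinate direction is tangent to one of those faces. Hence \(D\Theta=I\) along these edges, including at the neighboring vertices. Starting from \(o\), we conclude that \(\Theta=\mathrm{id}\) and \(D\Theta=I\) on all edges.

This has two consequences.

- We have \(\tilde q=p\) on the edges through \(o\). Hence \(\tilde q_i\propto p_i\) for each \(i\), and so \(\tilde q=p\) everywhere.
- We have \(H=\Phi\) on all edges. The componentwise maps \(H\) and \(w^{-1}Hw\) therefore agree on the edges, and hence everywhere. Thus \(\Theta\) commutes with \(\mathcal W\).

Lemma 2(ii) now gives \(\Theta=\mathrm{id}\).

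**Part (c).** We use measure-preserving flows, a standard source of spurious solutions [9]. Suppose that \(Y\) is a smooth vector field with compact support in \(U\) and
\[
\operatorname{div}(pY)=0,\qquad D\Psi\,Y=0.\tag{8}
\]
Since \(p\circ w=p\,e^{\Psi_w}\), we also have \(\operatorname{div}((p\circ w)Y)=0\). Therefore
\[
X(s)=\sum_{w\in\mathcal W}wY(w^{-1}s)
\]
satisfies \(\operatorname{div}(pX)=0\). Its flow \(\Theta_t\) preserves \(p\) and commutes with \(\mathcal W\), so \((F\circ\Theta_t^{-1},p)\) is a solution with \(\Phi=\Theta_t\).

A componentwise map that is the identity outside a compact subset of the interior is the identity. Hence, if \(X\ne0\), this solution is spurious for small \(t\neq0\). It remains to construct \(Y\) with \(X\ne0\).

Suppose that \(r\le d-2\). Choose a small open set \(V\subset U\) that is disjoint from its translates by \(\mathcal W\setminus\{I\}\). By the constant rank theorem, we may assume that \(V\) has coordinates \(y\) in which \(\Psi\) depends only on \(y_1,\dots,y_r\). Let \(\tilde p\) be the density in these coordinates. For a nonzero bump function \(\chi\) on \(V\), the field
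\[
Y=\tilde p^{-1}\big((\partial_d\chi)\,\partial_{d-1}-(\partial_{d-1}\chi)\,\partial_d\big)
\]
satisfies (8), and \(X=Y\ne0\) on \(V\).

Suppose instead that \(r=d-1\) and that \(L\) is a loop. By the constant rank theorem, the range of \(D\Psi\) is constant along \(L\). We can therefore choose \(d-1\) linear combinations \(y=(y_1,\dots,y_{d-1})\) of the contrasts with \(\ker Dy=\ker D\Psi\) near \(L\).

Take a relatively compact neighborhood \(V\) of \(L\), so small that this holds on \(\overline V\subset U\) and that \(y\) takes the value \(y(L)\) in \(\overline V\) only on \(L\). Let \(\chi\ge0\) be a bump function that is positive at \(y(L)\). If its support is small, then \(\chi(y)\) is compactly supported in \(V\) and is concentrated as close to \(L\) as we wish. Define \(Y\) on \(V\) by
\[
\iota_Y(p\,ds_1\wedge\dots\wedge ds_d)=\chi(y)\,dy_1\wedge\dots\wedge dy_{d-1},
\]
and extend it by zero. The right-hand side is closed and \(Y\) lies in \(\ker Dy\), so (8) holds. Moreover, \(Y\) vanishes nowhere on \(L\).

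The identity \(\Psi_{w'}(ws)=\Psi_{w'w}(s)-\Psi_w(s)\) shows that \(\mathcal W\) permutes the leaves. For small support, the terms of \(X\) with \(wL\ne L\) vanish on \(L\). If \(wL=L\) and \(w\ne I\), then \(w\) has no fixed point on the circle \(L\), so it preserves its orientation. All remaining terms thus point in the same direction along \(L\), and \(X\ne0\). ∎

### Proof of Corollary 1

Suppose that some \(\ell_a\) is not even. For each \(i\), compare two wirings that feed \(s_i\) and \(-s_i\) into \(\ell_a\) and otherwise agree. Their contrasts differ by \(\ell_a(s_i)-\ell_a(-s_i)\). Hence \(r=d\).

Now suppose that all the \(\ell_a\) are even. Let \(\mathcal T\) be the span of the differences \(\ell_a-\ell_b\) modulo constants. Every contrast has the form \(\sum_iT_i(s_i)\) with \(T_i\in\mathcal T\) and \(\sum_iT_i=0\). Conversely, two wirings that differ by a transposition give \((\ell_a-\ell_b)(s_i)-(\ell_a-\ell_b)(s_j)\). The contrasts therefore span, modulo constants, the same space as the functions
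\[
T(s_i)-T(s_j),\qquad T\in\mathcal T.\tag{9}
\]

If \(\dim\mathcal T=0\), then \(r=0\), which is case (i).

If \(\dim\mathcal T\ge2\), take independent \(T_1,T_2\in\mathcal T\) and put \(\tau=(T_1',T_2')\). Choose \(s\) such that every \(\tau(s_i)\) is nonzero and \(\tau(s_1),\tau(s_2)\) are independent. A vector \(\xi\in\ker D\Psi(s)\) makes all the vectors \(\xi_i\tau(s_i)\) equal, so \(\xi=0\). Hence \(r=d\).

Finally, let \(\mathcal T\) be spanned by one function \(T\). Up to a linear isomorphism, the columns of \(D\Psi\) are \(T'(s_i)(e_i-\mathbf 1/d)\). Thus \(r=d-1\), and this rank is attained wherever at most one \(T'(s_i)\) vanishes. No sources are tied, because \(d\ge3\). It remains to decide when there is a loop.

A loop avoids the hyperplanes \(s_i=0\), so by symmetry we may assume that it lies in \((0,1)^d\). Along it, the functions \(T(s_i)\) differ by constants and attain their maxima at the same point. At that point, some \(s_i\) is a local coordinate on the loop. Hence \(T\) has a local maximum in \((0,1)\). Likewise, it has a local minimum there.

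Conversely, let \(a,b\in(0,1)\) be a local maximum and a local minimum of \(T\). By analyticity, they are strict and are isolated critical points. For small \(\epsilon>0\), the equation
\[
T(s_1)-T(s_2)=T(a)-T(b)-\epsilon
\]
defines a nonempty compact regular curve near \((a,b)\). Choose distinct noncritical points \(a_3,\dots,a_d\in(0,1)\). Solve \(T(s_j)-T(s_1)=T(a_j)-T(a)\) for \(s_j\) near \(a_j\). The resulting compact curve has distinct positive coordinates, and at most one \(T'(s_i)\) vanishes at any of its points. It therefore lies in \(U\) and contains a loop. Theorem 1 completes the proof. ∎

### Proof of Corollary 2

Up to constants, the contrasts are \(\sum_i(\theta_{i-k}-\theta_i)T(s_i)\). Their coefficient vectors span a shift-invariant subspace of \(\mathbf 1^\perp\). This subspace has a nonzero component at every nonzero frequency, so it equals \(\mathbf 1^\perp\). The contrasts therefore span the functions (9) for the single function \(T\).

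As above, \(r=d-1\) and no sources are tied. A loop would force \(T\) to have an interior local maximum, which is impossible. Theorem 1(b) applies. ∎

### Proof of Corollary 3

Let \((G,q)\) be a solution, so that \(\Phi(0)=0\). By symmetry, both metrics are multiples of \(I\) at \(0\). Hence \(D\Phi(0)=cO\), with \(c>0\) and \(O\) orthogonal. Both metrics are even, so their Christoffel symbols vanish at \(0\), and (4) gives \(D^2\Phi(0)=0\).

Take Hessians at \(0\) in the identity
\[
\log p-\tfrac12\log\det\gamma_F=\big(\log q-\tfrac12\log\det\gamma_G\big)\circ\Phi .
\]
The determinant terms are invariant under \(\mathcal W_{\rm full}\), so they contribute multiples of \(I\). Hence \(O\) conjugates \(\operatorname{diag}(\ell_i''(0))\) to a diagonal matrix. Since the \(\ell_i''(0)\) are distinct, \(O\) is a signed permutation. We relabel the outputs so that \(O=I\).

Now \(\Phi\) and \(\Phi_w\) both solve (4), with the same value and derivative at \(0\). They are therefore equal. In particular, \(\Phi\) preserves every coordinate subspace, because each is the fixed set of a sign flip. It acts on all the axes by the same odd increasing function, so the resulting map \(H\) commutes with \(\mathcal W_{\rm full}\).

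The proof of Theorem 1 now applies with \(0\), the coordinate axes and the coordinate planes in place of \(o\) and the edges and two-dimensional faces through \(o\). Passing to other vertices is unnecessary, since \(H\) already commutes with the group. The spurious flows fix \(0\), and the proof of Corollary 1 is unchanged. ∎

### Proof of Theorem 2

**Concentration of the metric.** Put \(P=B^\top B\), and define
\[
K_N(s,s')=\langle F(s),F(s')\rangle,\qquad K(s,s')=\mathrm E[f(s)f(s')].
\]
Let \(\mathcal H\) be the Sobolev space of order \(k\) on \(S\). In \(\mathcal H\otimes\mathcal H\),
\[
K_N-K=\sum_jP_{jj}(f_j\otimes f_j-K)+\sum_{j<l}P_{jl}(f_j\otimes f_l+f_l\otimes f_j).
\]
By independence and assumption 3, the nonzero summands are orthogonal in expectation. Hence
\[
\mathrm E\|K_N-K\|^2\le2\,\mathrm E\|f\|_{\mathcal H}^4\,\|P\|_{\rm F}^2\le C/N_{\rm eff}.
\]

Put \(t=(\eta N_{\rm eff})^{-1/2}\). We apply Markov's inequality and the embedding \(\mathcal H\subset C^3(S)\). With probability at least \(1-\eta\), all derivatives of \(K_N-K\) of order at most three in each argument are bounded by \(Ct\).

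On this event, \(\gamma_F\) is within \(Ct\) in \(C^2\) of the symmetric metric \(\mathrm E[\nabla f\,\nabla f^\top]\). Integrating the mixed derivatives of \(K_N-K\) along the segment from \(s\) to \(s'\) in both arguments gives
\[
|F(s)-F(s')|^2\ge(\lambda-Ct)|s-s'|^2.
\]
Thus, for small \(t\) and large \(R\), the map \(F\) is an embedding with \(R\)-regular metric and \(\delta(F)\le Ct\). The true process is itself a candidate, and \(1/N_x\le t\). Every selected candidate therefore satisfies
\[
\delta\equiv\delta(F)+\delta(G)\le Ct.
\]
Define \(H\) and \(\Theta=H^{-1}\circ\Phi\) as before. It remains to bound \(\sup_s|\Theta(s)-s|\) in terms of \(\delta\).

**Convergence.** Suppose that there are \(R\)-regular pairs \((F_n,G_n)\) with \(\delta_n\to0\) whose errors stay bounded away from zero. By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence of the maps \(\Phi_n\) converges in \(C^1\), together with their inverses. The limit \(\Phi\) is face-preserving, and by (5) it commutes with \(\mathcal W\).

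The product densities \(q_n=(p/|\det D\Phi_n|)\circ\Phi_n^{-1}\) converge uniformly to a continuous positive product density. Hence \(\Phi\) has property (P), and it is componentwise by the proof of Theorem 1. It follows that \(H_n\to\Phi\) and \(\Theta_n\to\mathrm{id}\) uniformly, a contradiction. This yields the function \(\varepsilon\).

**The rate.** The function \(\log q=(\log p-\log|\det D\Phi|)\circ\Phi^{-1}\) is \(C\)-Lipschitz by Lemma 1. Equations (5) and (6) give
\[
\|\Psi-\Psi^q\circ\Phi\|_\infty\le C\delta.
\]
The additive map \(\Psi^q\circ H-\Psi\) is therefore bounded by \(C\delta\) on the edges through \(o\), and hence on \(S\). Consequently, \(\|\Psi\circ\Theta-\Psi\|_\infty\le C\delta\). An embedding of the compact cube has a Lipschitz inverse, so \(|\Theta(s)-s|\le C\delta\). ∎

### Proof of Theorem 3

The map \(s_i\mapsto2v_i-1\) is odd and is the same for all \(i\). We may therefore assume that \(p\) is uniform. The hyperplanes \(s_i=0\) and \(s_i=\pm s_j\) divide the interior of \(S\) into *chambers*, which are the translates of
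\[
\Delta=\{0<s_1<\dots<s_d<1\}.
\]
Let \(b_i\) be the conditional mean of \(v_i\) given the chamber. The \(k\)-th of \(d\) uniform order statistics has variance \(k(d+1-k)/((d+1)^2(d+2))\). Hence
\[
\frac1d\sum_i\mathrm E(v_i-b_i)^2=\frac1{4d}\sum_{k=1}^d\frac{k(d+1-k)}{(d+1)^2(d+2)}=\frac1{24(d+1)}.\tag{10}
\]

**Part (a).** Choose any solution. By (5), \(\Phi\) commutes with the reflection in each of these hyperplanes, so it preserves the hyperplane. It also preserves each side, because it fixes the vertices of \(S\). Thus \(G^{-1}(x)\) lies in the same chamber as \(s\). This determines the \(b_i\) up to the order and signs of the sources, and (10) gives the bound.

**Part (b).** Let \(\mathcal D\) be the group of volume-preserving diffeomorphisms with compact support in \(\Delta\). We first show that some sequence in \(\mathcal D\) converges weakly in \(L^2(\Delta;\mathbb R^d)\) to the barycenter of \(\Delta\).

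The weak closure \(\mathcal O\) of \(\mathcal D\) is weakly compact and is invariant under composition on the right by \(\mathcal D\). Choose \(\phi\in\mathcal O\) of minimal norm. Fix a closed ball in \(\Delta\) and a coordinate plane. Let \(\chi\) be a smooth radial bump function about the center that is strictly decreasing in the radius, with nonzero derivative inside the punctured ball, and zero outside the ball.

Let \(\Omega_n\in\mathcal D\) rotate each point about the center, parallel to the chosen plane, through the angle \(n\chi\). Composition with \(\Omega_n\) multiplies the \(m\)-th angular Fourier mode by \(e^{imn\chi}\). By the Riemann–Lebesgue lemma, \(\phi\circ\Omega_n\) converges weakly to the function obtained by averaging \(\phi\) over these rotations inside the ball. This averaging is an orthogonal projection, so minimality forces it to fix \(\phi\).

Thus, in the sense of distributions,
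\[
\big((s_i-z_i)\partial_j-(s_j-z_j)\partial_i\big)\phi=0
\]
on every such ball with center \(z\), for all \(i\ne j\). Varying \(z\) gives \(\nabla\phi=0\). All elements of \(\mathcal O\) have the same mean, so \(\phi\) is the barycenter. The weak topology is metrizable on bounded sets, so the required sequence \(\Theta_n\) exists.

Extend \(\Theta_n\) to \(S\) so that it commutes with \(\mathcal W_{\rm full}\). The symmetric process \(F\circ\Theta_n^{-1}\), driven by the uniform sources \(\Theta_n(s)\), generates the same inputs as \(F\). Its source quantiles \(v_i^{(n)}\) converge weakly in \(L^2\) to \(b_i\).

By Helly's selection theorem and dominated convergence, the functions \(\psi=h(u_j)\), with \(h:\mathbb R\to[0,1]\) monotone and \(1\le j\le d\), form a compact subset of \(L^2\). Uniformly over this set,
\[
\mathrm E(\psi-v_i^{(n)})^2\longrightarrow\mathrm E(\psi-b_i)^2+\mathrm E(v_i-b_i)^2 .
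\]
Averaging over \(i\) and using (10) proves the claim. ∎

## References

1. Comon P (1994) Independent component analysis, a new concept? Signal Process 36:287–314.
2. Hyvärinen A, Pajunen P (1999) Nonlinear independent component analysis: Existence and uniqueness results. Neural Netw 12:429–439.
3. Locatello F, et al. (2019) Challenging common assumptions in the unsupervised learning of disentangled representations. ICML.
4. Isomura T, Toyoizumi T (2018) On the achievability of blind source separation for high-dimensional nonlinear source mixtures. arXiv:1808.00668.
5. Hyvärinen A, Morioka H (2016) Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. NeurIPS.
6. Hyvärinen A, Sasaki H, Turner RE (2019) Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS.
7. Khemakhem I, Kingma DP, Monti RP, Hyvärinen A (2020) Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS.
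8. Horan D, Richardson E, Weiss Y (2021) When is unsupervised disentanglement possible? NeurIPS.
9. Buchholz S, Besserve M, Schölkopf B (2022) Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.
10. Gresele L, von Kügelgen J, Stimper V, Schölkopf B, Besserve M (2021) Independent mechanism analysis, a new concept? arXiv:2106.05200.
11. Simon MC, Frossard P, De Vleeschouwer C (2026) Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.
12. Zheng Y, Ng I, Zhang K (2022) On the identifiability of nonlinear ICA: Sparsity and beyond. arXiv:2206.07751.
13. Kivva B, Rajendran G, Ravikumar P, Aragam B (2022) Identifiability of deep generative models without auxiliary information. NeurIPS.
14. Wu P (2026) Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.
15. Manring I, Huang K (2026) Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
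16. Ghosh S, Gresele L, von Kügelgen J, Besserve M, Schölkopf B (2023) Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438.
17. Cui C, Xu G (2026) Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
18. Higgins I, et al. (2018) Towards a definition of disentangled representations. arXiv:1812.02230.
19. Ahuja K, Hartford J, Bengio Y (2021) Properties from mechanisms: An equivariance perspective on identifiable representation learning. arXiv:2110.15796.
20. Gidaris S, Singh P, Komodakis N (2018) Unsupervised representation learning by predicting image rotations. ICLR.
21. Myers SB, Steenrod NE (1939) The group of isometries of a Riemannian manifold. Ann Math 40:400–416.
22. Gabrielov AM (1968) Projections of semi-analytic sets. Funct Anal Appl 2:282–291.
23. van den Dries L (1986) A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull Amer Math Soc 15:189–193.
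24. Bochner S (1945) Compact groups of differentiable transformations. Ann Math 46:372–381.
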